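# Exact Economic Dispatch of an Isolated BESS Network with Summable Feedback Gains Based on Overdamped PI+Reset Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed economic dispatch (ED) schemes for isolated battery energy storage system (BESS) networks often feed back the power mismatch through a decaying gain $\sigma_k$ with $\sum_k\sigma_k=\infty$. Zhang, Liu and Chen recently moved this feedback inside a proportional-integral controller with zero-crossing resets (PI+R). This article asks how fast the gain may then decay. We consider a fixed connected undirected graph, a proportional mismatch estimator, and PI gains $h_1,h_2$ obeying explicit cost-independent bounds that make $h_2$ small. In this setting the divergence condition is unnecessary. The outputs converge globally to the exact optimum, with line losses and capacity limits, for every nonincreasing vanishing gain with $\liminf\sigma_{k+1}/\sigma_k>\theta_+$, where $\theta_+<1$. For almost every geometric ratio below a second constant $\theta_-$, the scheme fails from some initial states. Both constants equal $h_1/(h_1+h_2)+O(h_2^2)$, so the critical ratio is, to first order, the zero of the PI controller. If $\sigma_k=\sigma_0(k+1)^{-p}$ with $0<p<2$ and some BESS is unsaturated at the optimum, the error is $O(\exp(-ck^{1-p/2}\ln k))$. Summable gains can fail if the feedback is moved outside the controller, the reset is removed, or the bound on $h_2$ is dropped.

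**Keywords:** Battery energy storage system, distributed consensus control, economic dispatch, PI+Reset controller, summable step sizes.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\lambda_i^k$, $P_i^k$ | marginal cost (MC) and output of BESS $i$ |
| $g_i^k$, $w_i^k$ | local mismatch and estimated average mismatch |
| $\sigma_k$ | decaying feedback gain |
| $h_1$, $h_2$, $z_1$ | proportional, integral and estimator gains |
| $L$, $\eta_2$, $\eta_M$ | Laplacian, its smallest positive and largest eigenvalues |
| $h$, $r$, $\gamma$ | $h_1+h_2$, $h_2/h$ and $h\eta_2$ |
| $\bar x$, $\tilde x$ | average $\frac1n\mathbf 1^Tx$ and disagreement $x-\bar x\mathbf 1$ |

## 1. Introduction

An isolated BESS network has no utility grid to announce a price or cover a shortage. Its agents must agree on a MC and also move that common value until supply meets demand. In consensus-based ED [2], the second task is usually done by feeding back a power mismatch. A constant feedback gain can give geometric convergence if it is small enough for the cost functions at hand [3]. A decaying gain avoids this tuning. Two lines of earlier work bear on it.

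*1) On decaying gains.* Such gains are used in consensus+innovations dispatch [4], in push-sum dispatch [5], and in the scheme of Chen and Li [6], which includes line losses and capacity limits. The standard requirement is $\sum_k\sigma_k=\infty$, which goes back to Robbins and Monro [7]. Without it, the average MC can travel only a bounded distance. Geometric steps are known to work in subgradient methods for sharp problems, but the first step must be large enough for the initial distance [8].

*2) On reset mechanisms.* The zero-crossing integrator is due to Clegg [9]. It can overcome limitations of linear feedback [10] and has been applied to synchronization [11]. Related ideas in optimization are Kesten's sign-change rule [12], adaptive restart [13], and undamped momentum with resets [14].

Zhang, Liu and Chen [1] propose two discrete-time PI+R schemes for ED. The first adds the mismatch feedback to the controller output, and the second adds it to the controller input. The second is much faster in their simulations, but they leave the difference unquantified and retain the condition $\sum_k\sigma_k=\infty$. The later paper [15] asks only that $\sigma_k\to0$, for both schemes. Its argument for the isolated mode shows that the increments of the average MC vanish, which does not imply convergence to the optimum (see Theorem 3 and Section 4).

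This leads to a question that does not seem to have been studied: *once the mismatch is inside the reset loop, how fast may its gain decay?* An integrator remembers a push after the gain has faded, so the MCs might keep moving until the mismatch changes sign. However, each agent resets according to its own error, and a small disagreement can erase that memory. The answer depends on the competition between these effects.

The contributions are as follows. The first three hold under Assumptions 1 and 2 below, which require increasing MCs, strict feasibility, a fixed connected undirected graph and a small integral gain. The estimator has no integral term.

1. Global convergence to the exact optimum is proved for a class of gains that includes every power law and some geometric sequences (Theorem 1). If $\sigma_{k+1}/\sigma_k\to1$, the estimator can be omitted.
2. If some BESS is unsaturated at the optimum, gains of order $k^{-p}$ with $0<p\le2$ give superpolynomial convergence (Theorem 2). For $p=1$ the error is $O(\exp(-c\sqrt k\ln k))$. The scheme of [6] and the first scheme of [1] are then at best polynomial in the worst case.
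3. The critical geometric ratio is located at $h_1/(h_1+h_2)$, up to an explicit $O(h_2^2)$ window and a null set of ratios (Theorem 3).
4. Counterexamples show that the position of the feedback, the reset, and a restriction on the integral gain are each needed.

Section 2 states the problem. Section 3 analyzes the scheme, Section 4 gives the comparison cases, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The Optimal ED for a BESS Network

As in [1], BESS $i$ has cost $f_i(P)=\beta_iP^2+\alpha_iP$, line loss $Z_iP^2$ and local load $P_{D,i}$. The ED problem is

$$\min\sum_{i=1}^nf_i(P_i)\quad\text{s.t.}\quad\sum_{i=1}^n(P_{D,i}+Z_iP_i^2-P_i)=0,\quad P_{m,i}\le P_i\le P_{M,i}.\tag{1}$$

**Assumption 1.** For each $i$, $Z_i\ge0$, $2Z_iP_{M,i}<1$ and $\beta_i+Z_i\alpha_i>0$. Moreover,

$$\sum_i(P_{m,i}-Z_iP_{m,i}^2)<\sum_iP_{D,i}<\sum_i(P_{M,i}-Z_iP_{M,i}^2).$$

The MC $\psi_i(P)=(2\beta_iP+\alpha_i)/(1-2Z_iP)$ then has a positive derivative on $[P_{m,i},P_{M,i}]$. Let $P_i(y)$ be its inverse, extended to $\mathbb R$ by the two power limits. Put

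$$g_i(y)=P_{D,i}+Z_iP_i(y)^2-P_i(y),\qquad G(y)=\frac1n\sum_ig_i(y).$$

Each $g_i$ is bounded, Lipschitz, nonincreasing, and constant near each of $\pm\infty$. Also $G_0:=G(-\infty)>0>G(+\infty)$. The zeros of $G$ therefore form a compact interval $[\lambda_-,\lambda_+]$, on which each $P_i$ has a constant value $P_i^*$. Fix $\lambda^*$ in this interval.

The function $f_i(P)-\lambda^*(P-Z_iP^2)$ has derivative $(1-2Z_iP)(\psi_i(P)-\lambda^*)$, so $P_i^*$ is its unique minimizer within the limits. Summing over $i$ shows that $P^*$ is the unique solution of (1).

### 2.2. Control Objectives

Agent $i$ holds $\lambda_i^k$, outputs $P_i^k=P_i(\lambda_i^k)$, and measures $g_i^k=g_i(\lambda_i^k)$. A trajectory *solves the ED problem* if $\tilde\lambda^k\to0$ and $P^k\to P^*$. This includes supply-demand balance in the limit. A trajectory *stalls* if every BESS stays at its lower limit forever, so that the average mismatch remains $G_0$.

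### 2.3. Graph Theory and Notation

The $n\ge2$ agents communicate over a fixed connected undirected graph with Laplacian $L$. The Euclidean norm is $\|\cdot\|$ and the $\ell^1$ norm is $\|\cdot\|_1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In the lemmas they depend only on the graph and on $h_1,h_2$. Elsewhere they may also depend on the problem data, the other gains and the trajectory. They never depend on a time index.

## 3. Distributed PI+Reset Economic Dispatch with Rapidly Decaying Gains

This section states the scheme and analyzes its reset mechanism. Convergence, a rate, and the limit on the decay ratio are then derived.

### 3.1. The Distributed Control Scheme

Let $\sigma_k>0$ be nonincreasing with $\sigma_k\to0$. The scheme is

$$\xi^k=L\lambda^k-\sigma_kw^k,\tag{2a}$$

$$\nu_i^k=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\xi_i^{k-1}\xi_i^k>0,\\ \xi_i^k,&\text{otherwise},\end{cases}\tag{2b}$$

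$$\lambda^{k+1}=\lambda^k-h_1\xi^k-h_2\nu^k,\tag{2c}$$

$$w^{k+1}=w^k-z_1Lw^k+g^{k+1}-g^k.\tag{2d}$$

An initial state is *admissible* if $\nu^0=\xi^0$ and $\bar w^0=\bar g^0$. The vector $\lambda^0$ is arbitrary, and one may take $w^0=g^0$. Then $m_k:=\bar w^k=\bar g^k$ for all $k$.

**Remark 1.** Equations (2a)–(2c) are the MC controller of the second scheme in [1]. The feedback has the sign used in [15, Eq. (7)], so that a shortage raises the MC. The estimator (2d) is the proportional one of [6]. The estimator in [1] also has a reset integrator. It is omitted here because resetting only some agents can change the sum of the estimates.

**Assumption 2.** With $h=h_1+h_2$, $r=h_2/h$ and $\gamma=h\eta_2$,

$$0<h_2\le h_1,\qquad h\eta_M\le1,\qquad 0\le z_1\eta_M\le1,\qquad 40\,n\,r\ln(1/r)\le\gamma.\tag{3}$$

The conditions on $h_1,h_2$ hold for any $0<h_1<1/\eta_M$ and all small $h_2$. They involve no cost, loss or load data. Write $\Lambda=\ln(1/r)$. Since $r\le1/2$ and $r\Lambda\le1/80$, we have $\Lambda>6$ and $r\le\gamma/(240n)$. Define

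$$\theta_-=1-r-\frac{2r^2}{\gamma},\qquad\theta_+=1-r+\frac{8nr^2}{\gamma}.\tag{4}$$

Then $0<\theta_-<\theta_+<1$. The number $1-r=h_1/(h_1+h_2)$ is the zero of the transfer function $h_1+h_2z/(z-1)$. Assumptions 1 and 2 are in force throughout Section 3.

### 3.2. Analysis of the Reset System

Introduce the error $e^k=-\xi^k$, the memory $q^k=r(\xi^k-\nu^k)$ and the velocity $u^k=e^k+q^k$. Let $A=hL$ and $d^k=\sigma_{k+1}w^{k+1}-\sigma_kw^k$. Then $q^0=0$ and

$$\lambda^{k+1}=\lambda^k+hu^k,\qquad e^{k+1}=e^k-Au^k+d^k,\qquad q^{k+1}=D_{k+1}(q^k+re^k).\tag{5}$$

Here $D_{k+1}$ is diagonal, with $i$-th entry $1$ if $e_i^ke_i^{k+1}>0$ and $0$ otherwise. On $\mathbf 1^\perp$, the eigenvalues of $A$ lie in $[\gamma,1]$.

By induction, $q_i^k$ is zero or has the same strict sign as $e_i^k$. Hence $|u_i^k|=|e_i^k|+|q_i^k|$. Put

$$\epsilon_k=\bar e^k=\sigma_km_k,\qquad F_k=\sigma_k\|w^k\|,\qquad N_k=\|\tilde u^k\|+\|q^k\|_1.$$

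Note that $|\epsilon_k|\le F_k$, $\|d^k\|\le F_k+F_{k+1}$ and $N_k\le2\|u^k\|_1$.

**Definition 1.** Time $k$ is *positive* if all $e_i^k>0$, and *negative* if all $e_i^k<0$. It is *aligned* in either case, and *mixed* otherwise. A *run* is a maximal interval of positive times or of negative times. Time $k\ge1$ is *doubly aligned* if $k-1$ and $k$ are both aligned.

At an aligned time, $\|e^k\|_1=n|\epsilon_k|$. No reset occurs between two consecutive times of a run. The first lemma shows that resets cannot increase $N_k$, and that $N_k$ contracts at mixed times up to the input.

**Lemma 1.** If $k$ is mixed, then

$$\|u^k\|_1\le n\|\tilde u^k\|,\qquad|\epsilon_k|\le\|\tilde u^k\|\le N_k\le(n+1)\|\tilde u^k\|.\tag{6}$$

For all $k$ and all $t\ge1$,

$$N_{k+t}\le N_k-\frac{\gamma t}{1+\gamma t}\|\tilde u^k\|+\sum_{j=k}^{k+t-1}\big(2r\|e^j\|_1+\|\tilde d^j\|\big).\tag{7}$$

**Proof.** At a mixed time, $u=u^k$ has at most $n-1$ positive entries and at most $n-1$ negative entries. Thus $n|\bar u|\le\sqrt{n-1}\,\|u\|$, and

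$$\|\tilde u\|^2=\|u\|^2-n\bar u^2\ge\|u\|^2/n\ge\|u\|_1^2/n^2.$$

Together with $\|u\|_1=\|e\|_1+\|q\|_1$, this gives (6).

Let $J^j=q^j+re^j-q^{j+1}$ be the memory erased in step $j$. Then

$$\|q^{j+1}\|_1=\|q^j\|_1+r\|e^j\|_1-\|J^j\|_1,\qquad u^{j+1}=(I-A)u^j+re^j+d^j-J^j.$$

The second identity gives

$$\|\tilde u^{k+t}\|\le(1-\gamma)^t\|\tilde u^k\|+\sum_{j=k}^{k+t-1}\big(r\|e^j\|_1+\|\tilde d^j\|+\|J^j\|_1\big).$$

Add the first identity, summed over $j$. The terms $\|J^j\|_1$ cancel, and $(1-\gamma)^t\le1/(1+\gamma t)$ yields (7). ∎

Let $\chi=1-\gamma/(4(n+1))$. Taking $t=1$ and using $2rn\le\gamma/4$, we obtain

$$N_{k+1}\le\begin{cases}\chi N_k+\|\tilde d^k\|,&k\text{ mixed},\\ N_k+2rn|\epsilon_k|+\|\tilde d^k\|,&k\text{ aligned}.\end{cases}\tag{8}$$

**Lemma 2.** (a) If $k$ is doubly aligned and its run starts at $a$, then $\|u^a\|\le C\max_{a\le j\le k}F_j$.

(b) If no time in $(j,k]$ is doubly aligned, then

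$$\|u^k\|\le C\chi^{(k-j)/2}\|u^j\|+C\sum_{l=j}^k\chi^{(k-l)/2}F_l.$$

**Proof.** (a) If $a=k$, all errors have just changed sign. Then $q^a=0$ and $\|u^a\|_1=n|\epsilon_a|$.

If $a<k$, both $a$ and $a+1$ are aligned, so $Au^a=e^a-e^{a+1}+d^a$ gives $\|\tilde u^a\|\le C(F_a+F_{a+1})$. Since $a$ starts a run, some agent has $q_i^a=0$. For that agent $|u_i^a|\le n|\epsilon_a|$, which bounds $\bar u^a$ as well.

(b) Of any two consecutive times in $[j,k]$, at least one is mixed. Iterate (8), and use $N_j\le2\|u^j\|_1$ and $\|u^k\|_1\le n(N_k+|\epsilon_k|)$. ∎

The next lemma bounds the speed that can build up within a given distance.

**Lemma 3.** Suppose $F_j\le F$ for $k_0\le j\le k$, and $\|\lambda^j-\lambda^*\mathbf 1\|\le R$ for $k_0\le j\le k+1$. Then

$$\|u^k\|\le C\Big(\frac{R}{k-k_0+1}+F+\sqrt{FR}\Big).\tag{9}$$

**Proof.** For $k=k_0$, use $h\|u^k\|\le2R$.

Next let $k>k_0$ be doubly aligned, and by symmetry positive. Let its run start at $a$, and put $a'=\max(a,k_0)$. On $[a',k]$ we have $\bar u^j=\bar q^j+\epsilon_j>0$ and $h\sum_{j=a'}^k\bar u^j\le2R$. For $a'\le j<k$ we have $\bar q^{j+1}=\bar q^j+r\epsilon_j$, so $(\bar q^{j+1})^2-(\bar q^j)^2\le2rF\bar u^j$. Therefore

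$$(\bar q^k)^2\le(\bar q^{a'})^2+4rFR/h.$$

If $a\ge k_0$, Lemma 2(a) gives $\bar q^{a'}\le CF$. If $a<k_0$, then $\bar q^{a'}\le\bar u^j$ for all $j\in[k_0,k]$, so $\bar q^{a'}\le2R/(h(k-k_0+1))$. Since $\|u^k\|_1=n(\bar q^k+\epsilon_k)$, (9) follows.

For any other $k$, let $j$ be the last doubly aligned time in $(k_0,k]$, or $j=k_0$ if there is none. Combine (9) at time $j$ with Lemma 2(b). The first term keeps its form because $k-k_0+1\le(k-j+1)(j-k_0+1)$ and $(t+1)\chi^{t/2}$ is bounded. ∎

The central step is to show that a slowly varying input, however weak, eventually stops all resets. Call step $k$ *steady* if

$$\epsilon_k>0,\qquad\theta_+\epsilon_k\le\epsilon_{k+1}\le(1+r)\epsilon_k,\qquad\|\tilde d^k\|\le r^2\epsilon_k.\tag{10}$$

**Lemma 4.** Suppose all steps $k_0\le k<k_1$ are steady, where $k_0<k_1\le\infty$. Then, for every time $k\in[k_0,k_1]$:

(a) $k$ is positive if $k>k_0+r^{-1}\ln(4\|u^{k_0}\|_1/\epsilon_{k_0})$;

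(b) $\bar\lambda^k\ge\bar\lambda^{k_0}-C\|u^{k_0}\|$.

The mirrored statement, with all signs reversed, also holds.

**Proof.** Every time in $[k_0,k_1]$ is positive or mixed, because $\epsilon_k>0$. Put $T=4\Lambda/\gamma$.

*Step 1: a long run cannot end.* Suppose $a,\dots,b$ are positive, with $k_0\le a$, $b<k_1$ and $b-a\ge T$. We show that $b+1$ is positive. Let $v^k=r\tilde e^k-Au^k\in\mathbf 1^\perp$. By (5),

$$e^{k+1}=(1-r)e^k+\big(\epsilon_{k+1}-(1-r)\epsilon_k\big)\mathbf 1+v^k+\tilde d^k.\tag{11}$$

For $a\le k<b$ there is no reset, so

$$\tilde u^{k+1}-\tilde u^k=v^k+\tilde d^k,\qquad\tilde e^{k+1}-\tilde e^k=v^k+\tilde d^k-r\tilde e^k.$$

It follows that $v^{k+1}=v^k+(rI-A)(v^k+\tilde d^k)-r^2\tilde e^k$. Since $\|\tilde e^k\|\le n\epsilon_k$,

$$\|v^{k+1}\|\le(1+r-\gamma)\|v^k\|+(n+1)r^2\epsilon_k.$$

Put $\rho_k=\|v^k\|/\epsilon_k$ and divide by $\epsilon_{k+1}\ge(1-r)\epsilon_k$. As $r\le\gamma/4$, this gives

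$$\rho_{k+1}\le(1-\gamma/2)\rho_k+2nr^2.$$

The identity $v^a=\tilde e^{a+1}-(1-r)\tilde e^a-\tilde d^a$ gives $\rho_a\le3n$. Also $(1-\gamma/2)^T\le r^2$. Hence $\rho_b\le3nr^2+4nr^2/\gamma$, and

$$\|v^b+\tilde d^b\|\le\frac{8nr^2}{\gamma}\epsilon_b\le\epsilon_{b+1}-(1-r)\epsilon_b.$$

By (11), $e_i^{b+1}\ge(1-r)e_i^b>0$ for every $i$.

*Step 2: contraction between mixed times.* Let $k$ and $k+t$ be consecutive mixed times in $[k_0,k_1]$. Step 1 gives $t<T+2$. By (3),

$$1+\gamma t\le5\Lambda,\qquad rt\le\frac1{8n},\qquad\frac{\gamma t}{1+\gamma t}\ge8nrt.$$

Let $U=\|\tilde u^k\|$. By (6) and (10), $\epsilon_j\le1.1U$ and $\|e^j\|_1\le1.1nU$ for $k\le j<k+t$. Each summand in (7) is thus at most $3nrU$, and

$$N_{k+t}\le N_k-5nrtU\le(1-3rt)N_k.$$

*Step 3: comparison with the input.* If there is no mixed time, both claims are immediate. Otherwise let $k_*$ be the first one. Step 1 gives $k_*-k_0<T+1$, so $r(k_*-k_0)\le1/(8n)$. By (7),

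$$N_{k_*}\le N_{k_0}+3nr(k_*-k_0)\epsilon_{k_0}\le3\|u^{k_0}\|_1.$$

By (6), (10) and Step 2, every mixed time $k$ now satisfies

$$\exp(-2r(k-k_0))\,\epsilon_{k_0}\le\epsilon_k\le N_k\le4\exp(-3r(k-k_0))\,\|u^{k_0}\|_1.$$

This proves (a). The average MC can decrease only at a mixed time, and then by at most $hN_k$. Summing the upper bound proves (b). The mirrored statement follows from the sign symmetry of (5). ∎

### 3.3. The Effectiveness of the Scheme

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\sigma_k>0$ be nonincreasing with $\sigma_k\to0$. Suppose that either

(i) $z_1>0$ and $\liminf_k\sigma_{k+1}/\sigma_k>\theta_+$, or

(ii) $z_1=0$ and $\sigma_{k+1}/\sigma_k\to1$.

Then scheme (2) solves the ED problem from every admissible initial state. In case (i), also $w^k\to0$.

**Proof.** *Step 1: a test for steadiness.* In case (i),

$$\|\tilde w^{k+1}\|\le(1-z_1\eta_2)\|\tilde w^k\|+\|g^{k+1}-g^k\|.\tag{12}$$

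In case (ii), $w^k-g^k$ is constant. Since $g^k$ is bounded, $w^k$ is bounded in both cases, and $F_k\le C\sigma_k$. From $L\lambda^k=\sigma_kw^k-e^k$ we also have

$$\|\tilde\lambda^k\|\le(F_k+\|u^k\|)/\eta_2.\tag{13}$$

Define $\zeta_k=|m_{k+1}-m_k|+\|\tilde d^k\|/\sigma_k$. Then

$$\zeta_k\le2\|g^{k+1}-g^k\|+\begin{cases}2\|\tilde w^k\|&\text{in case (i)},\\ C(1-\sigma_{k+1}/\sigma_k)&\text{in case (ii)}.\end{cases}\tag{14}$$

Choose $0<\kappa\le r^2$ with $(1-\kappa)\liminf\sigma_{k+1}/\sigma_k>\theta_+$. For all large $k$,

$$m_k>0\ \text{ and }\ \zeta_k\le\kappa m_k\quad\Longrightarrow\quad\text{step }k\text{ is steady}.\tag{15}$$

*Step 2: the MCs are bounded.* Put

$$R_K=\max_{k\le K}\|\lambda^k-\lambda^*\mathbf 1\|,\qquad B_K=1+\max_{k<K}\|u^k\|.$$

Suppose $R_K\to\infty$. Lemma 3 with $k_0=0$ gives $\|u^k\|=o(R_{k+1})$, hence $B_K=o(R_K)$. We derive a contradiction by showing that $R_K\le CB_K$.

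By (13) and (5), $\|\tilde\lambda^k\|\le CB_K$ for $k\le K$. So there is $C_1\ge|\bar\lambda^0|$, independent of $K$, such that every BESS is at its lower limit whenever $k\le K$ and $\bar\lambda^k<-C_1B_K$.

Suppose $\bar\lambda^K<-C_1B_K$, and let $j<K$ be the last time with $\bar\lambda^j\ge-C_1B_K$. On $(j,K]$, the vector $g^k$ is constant and $m_k=G_0$. By (12), (14) and (15), there is an integer $T_1$, independent of $j$ and $K$, such that all steps $j+T_1\le k<K$ are steady. The at most $T_1$ earlier steps lower $\bar\lambda$ by at most $hT_1B_K$. By Lemma 4(b), the steady steps lower it by at most $CB_K$.

Thus $\bar\lambda^K\ge-CB_K$ in every case, and the upper bound is symmetric. Since $B_K$ is nondecreasing, $R_K\le CB_K$.

*Step 3: the velocity vanishes.* Apply Lemma 3 with $R=\sup_KR_K$ and $F=C\sigma_{k_0}$. It gives $\limsup_k\|u^k\|\le C\sqrt{\sigma_{k_0}}$ for every $k_0$, so $u^k\to0$. By (12)–(14) and Lipschitz continuity,

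$$\tilde\lambda^k\to0,\qquad\zeta_k\to0,\qquad m_k-G(\bar\lambda^k)\to0.$$

*Step 4: the limit is optimal.* Fix $\delta>0$. For large $k$, the inequality $\bar\lambda^k<\lambda_--\delta$ implies $m_k\ge G(\lambda_--\delta)/2>0$, so step $k$ is steady by (15).

This inequality cannot hold for all large $k$. If it did, Lemma 4(a) would make all late times positive. Then $\bar q^k$ would become positive and keep increasing, contradicting $u^k\to0$.

A late excursion below $\lambda_--\delta$ starts at a time $k_0$ with $\bar\lambda^{k_0}\ge\lambda_--\delta-h\|u^{k_0-1}\|$. By Lemma 4(b), it descends at most $C\|u^{k_0}\|$ further. Hence $\liminf\bar\lambda^k\ge\lambda_--\delta$. Symmetrically, $\limsup\bar\lambda^k\le\lambda_++\delta$.

Since $\delta$ is arbitrary, $P^k\to P^*$ and $m_k\to0$. In case (i), (12) also gives $\tilde w^k\to0$. ∎

**Remark 2.** In case (ii) with $w^0=g^0$, agent $i$ feeds back only its own mismatch $g_i^k$ and transmits only $\lambda_i^k$. The scheme is then consensus+innovations dispatch [4] passed through a PI+R controller. It is exact for gains such as $(k+1)^{-10}$ and $\exp(-\sqrt k)$.

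The same lemmas give a convergence rate.

**Theorem 2.** Let Assumptions 1 and 2 hold with $z_1>0$, and suppose $P_{m,i}<P_i^*<P_{M,i}$ for some $i$. Let $\sigma_k=\sigma_0(k+1)^{-p}$ with $\sigma_0>0$ and $0<p\le2$. For each admissible initial state there are $c,C>0$ such that, for $k\ge1$,

$$\|\lambda^k-\lambda^*\mathbf 1\|+\|P^k-P^*\|+\|w^k\|\le\begin{cases}C\exp(-ck^{1-p/2}\ln k),&p<2,\\ C\exp(-c\ln^2k),&p=2.\end{cases}$$

**Proof.** For the unsaturated BESS, $g_i$ has a negative derivative near $\lambda^*$. So $\lambda^*$ is the only zero of $G$, and $|G(y)|\ge c|y-\lambda^*|$ on any fixed bounded set. By Theorem 1,

$$E_k=\sup_{j\ge k}\big(\|\lambda^j-\lambda^*\mathbf 1\|+\|\tilde w^j\|\big)$$

is finite, and it suffices to bound it. Fix a large $k$ with $E=E_k>0$. Put $\omega=\sqrt{\sigma_k}$ and $\tau=\lceil1/\omega\rceil$. Since $p\le2$, we have $\tau\le Ck$, so $\sigma_j\ge c\omega^2$ for $j\le k+4\tau$.

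*Step 1: everything except the average becomes small.* For $j\ge k$ we have $F_j\le C\omega^2E$. Lemma 3 gives $\|u^j\|\le C\omega E$ for $j\ge k+\tau$. By (12)–(14), for $j\ge k_0:=k+2\tau$,

$$\|u^j\|+\|\tilde\lambda^j\|+\|\tilde w^j\|+\zeta_j+|m_j-G(\bar\lambda^j)|\le C\omega E.\tag{16}$$

Let $y_j=\lambda^*-\bar\lambda^j$. By (15) and (16), there is a constant $M$, independent of $k$, with the following properties for $j\ge k_0$. First, $|y_{j+1}-y_j|\le M\omega E$. Second, if $y_j\ge M\omega E$, then $m_j\ge cy_j$ and step $j$ is steady. The mirrored statement holds if $y_j\le-M\omega E$.

By Lemma 4(b), once $|y_j|<M\omega E$ at some $j\ge k_0$, we have $|y_l|\le C\omega E$ for all $l\ge j$.

*Step 2: the average enters this band within $C\tau$ steps.* By symmetry, suppose $y_{k_0}\ge M\omega E$. Let $k_1$ be the first later time with $y_{k_1}<M\omega E$. Then $y_{k_1}\ge0$.

We have $\|u^{k_0}\|_1/\epsilon_{k_0}\le C\omega^{-2}$. For large $k$, Lemma 4(a) therefore makes all times in $[a,k_1]$ positive, where $a=k+3\tau$. On this interval $y_j$ decreases and $\bar q^j$ increases. We may assume $k_1>a+\tau$.

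If $y_{a+\tau}\ge y_a/2$, then

$$\bar q^{a+\tau}\ge r\sum_{j=a}^{a+\tau-1}\sigma_jm_j\ge c\omega y_a.$$

Otherwise some $j\in[a,a+\tau)$ has $\bar u^j\ge y_a/(2h\tau)$, and again $\bar q^{a+\tau}\ge\bar q^{j+1}\ge r\bar u^j\ge c\omega y_a$.

From time $a+\tau$ until $k_1$, each step thus lowers $y_j$ by at least $c\omega y_a$. Hence $k_1\le k+C\tau$.

*Step 3: iteration.* Steps 1 and 2 give a constant integer $M'$ such that, for all large $k$,

$$E_{k+M'\lceil\sigma_k^{-1/2}\rceil}\le C\sqrt{\sigma_k}\,E_k.\tag{17}$$

Let $K$ be large. If $p<2$, (17) can be applied at least $cK^{1-p/2}$ times between $K/2$ and $K$, each time with a factor at most $K^{-p/4}$. If $p=2$, it can be applied at least $c\ln K$ times between $\sqrt K$ and $K$, each time with a factor at most $K^{-1/4}$. ∎

### 3.4. Further Discussion

It remains to decide whether the ratio condition in Theorem 1 is a real limit. Call (5) with $w^k\equiv G_0\mathbf 1$ the *saturated system*. Suppose its trajectory from $\lambda^0=x$ has $\sum_k\|u^k\|<\infty$. For large $b$, shifting that trajectory by $-b\mathbf 1$ keeps every BESS at its lower limit. The shifted trajectory is then a stalling trajectory of (2), with admissible initial state

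$$\lambda^0=x-b\mathbf 1,\qquad w^0=G_0\mathbf 1.\tag{18}$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Fix $\sigma_0>0$ and $x\in\mathbb R^n$ with $\max_i(Lx)_i\ge\sigma_0G_0$. For Lebesgue-almost every $\theta\in(0,\theta_-)$, scheme (2) with $\sigma_k=\sigma_0\theta^k$ stalls from (18) for all sufficiently large $b$.

**Proof.** In the saturated system, $\epsilon_k=\epsilon_0\theta^k$ with $\epsilon_0=\sigma_0G_0$, and $\tilde d^k=0$. Time $0$ is mixed, and every run is positive.

*Step 1: a component that decays more slowly than the input.* For $\mu\in[\gamma,1]$, let $\varphi=\varphi(\mu)\in(0,1/2)$ solve $\mu\varphi(1-\varphi)=r$. Then $\varphi\le2r/\mu\le1/240$, so $\varphi\le\sqrt2\,r/\mu$ and

$$1-\mu\varphi=1-r-\mu\varphi^2\ge\theta_-.$$

On $\mathbf 1^\perp$ put $S=\varphi(A)$ and $s^k=\tilde q^k+S\tilde e^k$. Since $AS(I-S)=rI$, a step without resets gives $s^{k+1}=(I-AS)s^k$. In a run starting at $a$, therefore,

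$$\|s^k\|\ge\theta_-^{\,k-a}\|s^a\|.\tag{19}$$

*Step 2: this component is not too small when a run starts.* If a run starts at $a$, time $a-1$ is mixed with positive average error. Some agents reset and some do not, so $D_a\ne0,I$.

If $a=1$, then $q^1=r(e^0)_+$, where $(\cdot)_+$ is the entrywise positive part. Thus

$$\langle s^1,\tilde e^0\rangle=r\langle(e^0)_+,\tilde e^0\rangle+\langle S(I-A)\tilde e^0,\tilde e^0\rangle.$$

The second term is nonnegative. The first is positive, because $e^0$ has a positive entry and a nonpositive entry. So $s^1\ne0$.

For $a\ge2$ we use a standard small-value estimate for polynomials. Fix any diagonal $0$–$1$ matrices $D_1,\dots,D_a$ with $D_a\ne0,I$. With these matrices prescribed, (5) reads

$$\tilde e^{j+1}=(I-A)\tilde e^j-Aq^j,\qquad q^{j+1}=D_{j+1}\big(q^j+r\tilde e^j+r\epsilon_0\theta^j\mathbf 1\big).$$

By induction, $\tilde e^a$ is a polynomial in $\theta$ of degree at most $a-2$, and $q^a$ has degree $a-1$ with leading coefficient $r\epsilon_0D_a\mathbf 1$. So some entry of $s^a$ has degree $a-1$ and a leading coefficient of modulus at least $r\epsilon_0/2$.

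Factor this entry over $\mathbb C$. If $\|s^a\|\le\exp(-a^3)$, then $\theta$ is within $C\exp(-a^2)$ of one of its $a-1$ roots. There are at most $2^{na}$ choices of matrices, so all such $\theta$ lie in a set of measure at most $Ca2^{na}\exp(-a^2)$. These measures are summable.

Apply the Borel–Cantelli lemma and also discard the countably many roots. For almost every $\theta$ there is then $c>0$ such that

$$\|s^a\|\ge c\exp(-a^3)\quad\text{whenever a run starts at }a.\tag{20}$$

*Step 3: the total travel is finite.* Fix such a $\theta<\theta_-$. If $k$ and $k+1$ belong to a run, then $\|\tilde e^k\|\le C\theta^k$ and $\|Au^k\|=\|\tilde e^k-\tilde e^{k+1}\|\le C\theta^k$. Hence $\|s^k\|\le C\theta^k$. By (19) and (20),

$$(\theta_-/\theta)^{k-a}\le C\exp(a^3),$$

so the run has length at most $Ca^3$.

At a doubly aligned time $k$ of this run, Lemma 2(a) gives

$$\|u^k\|_1=n\Big(\bar q^a+r\sum_{j=a}^{k-1}\epsilon_j+\epsilon_k\Big)\le C\theta^a.$$

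The sum of $\|u^k\|$ over doubly aligned times is thus at most $C\sum_aa^3\theta^a<\infty$. Summing Lemma 2(b) over the remaining times, and using $\sum_kF_k<\infty$, gives $\sum_k\|u^k\|<\infty$. ∎

**Remark 3.** For two agents joined by an edge, with $h=1/2$ and $r=10^{-3}$, Assumption 2 holds for $0<z_1\le1/2$. Every geometric ratio in $(0.999016,1)$ gives global convergence, and almost every ratio below $0.998998$ does not.

## 4. Some Comparison Cases

Three analytical cases isolate the features responsible for these results. Table 1 compares the errors. Its middle column comes from Case 1, and its last column holds under the hypotheses of Theorems 1–3.

**Table 1.** Dispatch error under different gains, up to constant factors.

| Gain $\sigma_k/\sigma_0$ | Scheme of [6] and first scheme of [1], worst case | Scheme (2) |
|---|---|---|
| $(k+1)^{-p}$, $0<p<1$ | $\ge\exp(-Ck^{1-p})$ | $\le\exp(-ck^{1-p/2}\ln k)$ |
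| $(k+1)^{-1}$ | $\ge k^{-C}$ | $\le\exp(-c\sqrt k\ln k)$ |
| $(k+1)^{-p}$, $1<p<2$ | can stall | $\le\exp(-ck^{1-p/2}\ln k)$ |
| $(k+1)^{-2}$ | can stall | $\le\exp(-c\ln^2k)$ |
| $(k+1)^{-p}$, $p>2$ | can stall | tends to $0$ |
| $\theta^k$, $\theta_+<\theta<1$ | can stall | tends to $0$ |
| $\theta^k$, almost every $\theta<\theta_-$ | can stall | can stall |

### 4.1. Case 1. Feedback Outside the Controller

The first scheme of [1] uses $\xi^k=L\lambda^k$ and adds $\sigma_kw^k$ to the right side of (2c). The scheme of [6] is its proportional version. In both, the consensus terms vanish while all agents agree.

Start from $\lambda^0=-b\mathbf 1$ and $w^0=G_0\mathbf 1$. While the outputs stay at their lower limits,

$$\lambda^k=\Big(-b+G_0\sum_{j<k}\sigma_j\Big)\mathbf 1.$$

Both schemes therefore stall for every summable gain once $b$ is large.

For the rate, take identical BESSs with identical loads, equal initial MCs and $w^0=g^0$. Let the optimum be unsaturated, and let $G$ have Lipschitz constant $\ell\le1/(2\sigma_0)$. The common MC error satisfies $|y_{k+1}|\ge(1-\ell\sigma_k)|y_k|$, so

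$$|y_k|\ge|y_0|\exp\Big(-2\ell\sum_{j<k}\sigma_j\Big).$$

### 4.2. Case 2. Feedback Inside the Controller, without Reset

Replace (2b) by $\nu^k=\nu^{k-1}+\xi^k$. Averaging (2c) gives

$$\bar\lambda^{k+1}-\bar\lambda^k=h_1\sigma_km_k+h_2\sum_{j\le k}\sigma_jm_j.$$

Suppose $\sum_k\sigma_k<\infty$, and let $\hat g=\max_i\sup|g_i|$. Choose $K$ with $G_0\sum_{j\le K}\sigma_j>\hat g\sum_{j>K}\sigma_j$. From the initial state $\lambda^0=-b\mathbf 1$, $w^0=G_0\mathbf 1$ with $b$ large, we have $m_j=G_0$ for $j\le K$. The increments then have a positive limit, so $\bar\lambda^k\to+\infty$ and the ED problem is not solved.

### 4.3. Case 3. A Large Integral Gain

Take two agents joined by an edge, with $h_1=1/6$ and $h_2=1/3$. Without resets, the disagreement dynamics have characteristic polynomial $z^2-z+2/3$ and are stable. Assumption 2 fails. We show that (2) can stall for every summable gain with $0.95\le\sigma_{k+1}/\sigma_k\le1$, for example $\sigma_k=(k+40)^{-2}$.

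Here $r=2/3$, and the saturated system satisfies $e^{k+1}=\epsilon_{k+1}\mathbf 1-\tilde q^k$. Suppose

$$e^k=\epsilon_k(1-X,\,1+X),\qquad q^k=\epsilon_k(0,\,Q),\qquad X>1,\quad0\le Q\le3/2.$$

Put $t_j=\epsilon_{k+j}/\epsilon_k$, so that $0.9\le t_2\le t_1\le1$. One step gives

$$e^{k+1}=\epsilon_k\big(t_1+\tfrac Q2,\ t_1-\tfrac Q2\big),\qquad q^{k+1}=\epsilon_k\big(0,\ Q+\tfrac23(1+X)\big).$$

Define

$$X'=\frac{3Q+2+2X}{6t_2},\qquad Q'=\frac{2t_1+Q}{3t_2}.$$

If $X'>1$, the next step gives $e^{k+2}=\epsilon_{k+2}(1+X',1-X')$ and $q^{k+2}=\epsilon_{k+2}(Q',0)$. This is the original form with the agents exchanged.

The map $(X,Q)\mapsto(X',Q')$ sends the box $(1,2]\times[2/3,3/2]$ into itself, and it sends $(3,0)$ into that box. So if $x_1-x_2=3\epsilon_0$, the agents reset in turn forever and $\|u^k\|\le C\sigma_k$. The scheme stalls from (18) for large $b$. Stability of the underlying PI loop therefore cannot replace Assumption 2.

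## 5. Conclusions

With a small integral gain, a proportional estimator and a fixed undirected graph, placing the mismatch inside a PI+R controller removes the condition $\sum_k\sigma_k=\infty$. It is replaced by a condition on the decay ratio, whose critical value is the zero of the PI controller to first order. At an optimum with an unsaturated BESS, the same placement turns the polynomial convergence associated with $\sigma_k\asymp1/k$ into stretched-exponential convergence. This gives a rigorous separation between the two MC controllers of [1].

The constant in (3) has not been optimized, and ratios in $[\theta_-,\theta_+]$ are not classified. No rate is claimed for gains that decay faster than $k^{-2}$. The analysis also assumes noiseless measurements and communication, which matters because noise can trigger resets once the gain is small.
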